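# Channel Reciprocity and the Limits of Decentralized Maximum Likelihood Estimation in Uncalibrated Single-Hop Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely $N$ sensors, with no fusion center and no knowledge of their channel gains, can approach the global maximum likelihood (ML) estimate in a linear Gaussian model. The network is single-hop and full-duplex, and the static gain from node $j$ to node $i$ is $\alpha_j+\beta_jg_{ij}$. The transmitter parameters are i.i.d. and bounded, with $E\alpha>0$ and $\beta$ bounded away from zero. The fading $g_{ij}$ is sub-Gaussian and independent across node pairs, with correlation $\tau$ between the two directions of a link.

For any $\tau\ne0$, we prove that every node comes within a factor $1+\varepsilon$ of the asymptotic ML risk in $O(\tau^{-2}\varepsilon^{-1})$ time slots, a number independent of $N$. Suppose instead that $\tau=0$, the fading is Gaussian, and the law of $(\alpha,\beta)$ has a density bounded below on some disc. Then the best asymptotic efficiency within $o(\sqrt N/\log^2N)$ slots is exactly
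$$\rho=1-\min_{a,b}E(1-a\alpha-b\beta^2)^2<1 .$$
This value is approached with a bounded number of slots. The converse covers arbitrary interactive protocols, even with noiseless receivers, unlimited power and free access to all the samples received in the network. With such free access, its range of validity is optimal up to the logarithmic factor.

## 1 Introduction

A sensor network is built to compute a function of its measurements, and the radio channel helps by adding simultaneous transmissions. A scheme that exploits this superposition may need a number of time slots that does not grow with the number $N$ of sensors. However, the channel weights each term by an unknown gain, and measuring the gains one transmitter at a time takes order $N$ slots. The basic question is whether a network can be both scalable and statistically optimal without knowing its channels.

Barbarossa and Scutari [1] gave a positive answer for symmetric gains, $a_{ij}=a_{ji}$. Their coupled dynamical systems synchronize on the global ML estimate whatever the values of the gains. They left open the case of unequal transmit powers and fading, where symmetry fails. For linear coupling, Scutari, Barbarossa and Pescosolido [2] showed that the network then weights each measurement by an entry of a left null vector of the Laplacian, so the result is in general no longer the ML estimate. This does not tell us whether some other protocol could avoid the loss.

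Several remedies exist. Push-sum [3] requires each node to know its outgoing weights. Type-based multiple access [4] is asymptotically efficient with equal gains and degrades under fading. Energy-based schemes [5, 6, 7] avoid phase compensation, but weight the nodes by their power gains. A receiver with many antennas can average out the fading [8]. If all received samples are collected centrally, about $\sqrt N$ slots suffice to calibrate a reciprocal array [9] or to estimate the power gains [10].

The lower bounds we know of concern different settings: known gains [11], separately transmitted messages [12], or a fixed number of Lipschitz iterations with a random matrix [13].

We answer the question for a single-hop network with uncalibrated transmitters, under the assumptions stated in Section 4. Our contributions are these:

i) Any nonzero correlation between the two directions of a link restores ML accuracy, to within any fixed tolerance, in a number of slots independent of $N$. Each node learns its own gain from the echo of its own signal, and all nodes do so simultaneously.

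ii) For independent Gaussian fading and transmitter parameters with a density, we find the exact optimal efficiency over all protocols with $o(\sqrt N/\log^2N)$ slots. It is smaller than one, and in general larger than that of linear self-synchronization.

iii) If received samples can be shared for free, the efficiency in ii) jumps to one at $\sqrt N$ slots, up to a logarithmic factor.

Section 2 gives the model and Section 3 the protocol. The theorems are stated in Section 4 and illustrated in Section 5. The proofs are in the appendices.

## 2 Coupling mechanism

### 2.1 Channel model

In slot $t=1,\dots,T$, node $j$ transmits a real number $u_{t,j}$, and node $i$ receives
$$y_{t,i}=\sum_{j\ne i}a_{ij}u_{t,j}+v_{t,i},\qquad a_{ij}=\alpha_j+\beta_jg_{ij},\tag{1}$$
where

1. $\alpha_j$ and $\beta_j$ are the amplitudes of the coherent and scattered components produced by transmitter $j$;
2. $g_{ij}$ is the fading, with zero mean and unit variance;
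3. $\tau=E[g_{ij}g_{ji}]$ measures the *reciprocity* of the fading;
4. $v_{t,i}$ is white Gaussian noise with a fixed variance, possibly zero.

The transmitter parameters, the fading, the noise and the observations are mutually independent. The gains do not change with $t$. The nodes know their statistics but not their values. We write $A=(a_{ij})$, with zero diagonal, and $\bar\alpha=E\alpha_j$, $\bar\beta=E\beta_j$. With unequal transmitters, $A$ is not symmetric even when $\tau=1$.

### 2.2 Observations

As in [1], node $j$ observes $x_j=H_j\xi+w_j$, where $\xi\in\mathbb R^L$ and the $w_j\sim\mathcal N(0,\Sigma_j)$ are independent. It can compute
$$Q_j=H_j^T\Sigma_j^{-1}H_j,\qquad z_j=H_j^T\Sigma_j^{-1}x_j\sim\mathcal N(Q_j\xi,Q_j).$$
We keep $L$ fixed and choose coordinates in which $\sum_jQ_j=NI$. The global ML estimate is then $\hat\xi_{ML}=N^{-1}\sum_jz_j$, with covariance $I/N$.

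### 2.3 Protocols and risk

**Definition 1.** *A protocol is* local *if $u_{t,j}$ and the final estimate $\hat\xi_j$ are measurable, possibly randomized, functions of $x_j$ and of the samples previously received by node $j$. It is* pooled *if they may also depend on the samples previously received by all other nodes. The* risk *of a sequence of protocols is*
$$\mathcal R=\lim_{K\to\infty}\limsup_{N\to\infty}\ \max_k\sup_{|\xi|\le1}E_\xi\min\Big\{K,\ \frac NL|\hat\xi_k-\xi|^2\Big\},\tag{2}$$
*and its* efficiency *is $1/\mathcal R$.*

The global ML estimate has risk one. Local protocols describe an actual decentralized network. Pooled protocols form a larger class, in which the receivers are also joined by an ideal backhaul.

## 3 Reaching the global ML estimate through echoes

We describe the protocol without noise, which is restored in Appendix A. The symbol $\odot$ denotes the entrywise product.

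All nodes first transmit 1, and node $i$ stores the value $d_i$ it receives. Put
$$P=\operatorname{diag}(d)^{-1}A,\qquad M=N^{-1/2}(I-P)A .$$
The network applies $M$ to a vector $u$ in two slots. The nodes send $u$ and receive $y=Au$. They then send $y/\sqrt N$ and form $(I-P)y/\sqrt N$. This subtraction removes the coherent component, which is common to all receivers.

Let node $j$ hold a number $q_j$, and fix a node $k$ and an integer $R$. We use three operations.

*Coherent sum.* The nodes send $q$ and relay what they receive, divided by $N$. Multiplying its second reception by $N/d_k$, node $k$ obtains $\kappa^{c}\cdot q$, where $\kappa^c$ is row $k$ of $PA$. We will show that $\kappa^c_j\approx\alpha_j$.

*Energy sum.* The nodes draw independent uniform sign vectors $s_1,\dots,s_R$ and store $p_r=Ms_r$. They then compute $\tilde p_r=M(s_r\odot q)$ and take the coherent sum of $(\bar\alpha R)^{-1}\sum_rp_r\odot\tilde p_r$. Node $k$ obtains $\kappa^e\cdot q$, where
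$$\kappa^e=\frac1{\bar\alpha R}\sum_rs_r\odot M^T(\kappa^c\odot p_r).\tag{3}$$
We will show that $\kappa^e_j\approx\beta_j^2$. The same $s_r$ and $p_r$ serve for every input $q$.

*Echo.* If $\tau\ne0$, the nodes draw new sign vectors $s'_r$ and apply $M$ twice. Node $j$ computes
$$\hat\beta_j=\frac1{\tau\bar\beta R}\sum_rs'_{r,j}(M^2s'_r)_j\tag{4}$$
and clips it to the known range of $\beta_j$. The paths $j\to i\to j$ add up coherently because $E[g_{ji}g_{ij}]=\tau$, and this gives $\hat\beta_j\approx\beta_j$.

Applying these sums to the entries of $Q_j$ and $z_j$, node $k$ forms
$$\hat\xi_k=\Big(\sum_j\kappa_jQ_j\Big)^{-1}\sum_j\kappa_jz_j ,\tag{5}$$
or outputs zero if the matrix is singular. Without reciprocity we use $\kappa=a\kappa^c+b\kappa^e$. With reciprocity each node first divides its input by $\hat\beta_j^2$, so that $\kappa_j=\kappa^e_j/\hat\beta_j^2$. All nodes obtain their estimates at once, in $O(L^2R)$ slots.

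The energy sum combines the random signatures of [5] with the product receiver of [8], the sensors playing the role of antennas. Formulas (3) and (4) are instances of the diagonal estimator of [14]. The echo is the Onsager reaction term of message passing [15], used here as a measurement.

## 4 Achievable accuracy and its limit

Define
$$\rho=1-\min_{a,b\in\mathbb R}E\,(1-a\alpha_j-b\beta_j^2)^2 .\tag{6}$$

**Theorem 1.** *Suppose that, for some constant $\Lambda$:*

**a1** *The pairs $(\alpha_j,\beta_j)$ are i.i.d. with a fixed law, $|\alpha_j|\le\Lambda$, $\Lambda^{-1}\le\beta_j\le\Lambda$ and $\bar\alpha>0$;*

**a2** *The pairs $(g_{ij},g_{ji})$, $i<j$, are i.i.d. with a fixed sub-Gaussian law;*

**a3** *$\|Q_j\|\le\Lambda$ for all $j$.*

*Then there is a constant $C$ such that, for every $\varepsilon\in(0,1)$:*

1. *For any $\tau$, local protocols with $T\le C\varepsilon^{-2}$ achieve $\mathcal R\le1/\rho+\varepsilon$.*
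2. *If $\tau\neq0$, local protocols with $T\le C\tau^{-2}\varepsilon^{-1}$ achieve $\mathcal R\le1+\varepsilon$. Moreover, (2) is at most $\varepsilon$ when $\hat\xi_k-\xi$ is replaced by $\hat\xi_k-\hat\xi_{ML}$.*
3. *For any $\tau$, if $T/\sqrt N\to\infty$, pooled protocols achieve $\mathcal R\le1+\varepsilon$.*

*In each slot, the power $N^{-1}\sum_ju_{t,j}^2$ is bounded in probability. The constant $C$ depends on the fading only through its sub-Gaussian norm.*

**Proof.** Appendix A. ∎

The next theorem is the main result.

**Theorem 2.** *Suppose that **a1**–**a3** hold, that the $g_{ij}$ are independent standard Gaussian variables, and that:*

**a4** *The law of $(\alpha_j,\beta_j)$ dominates a positive multiple of Lebesgue measure on some disc.*

*Then $\rho<1$, and every sequence of pooled protocols with $T=o(\sqrt N/\log^2N)$ has*
$$\mathcal R\ge1/\rho .\tag{7}$$
*More generally, let the $x_j$ be arbitrary independent observations, and let $F=\sum_jf_j(x_j)$ with $Ef_j(x_j)^4$ uniformly bounded. Then the output $\hat F$ of any node in such a protocol satisfies*
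$$E(\hat F-F)^2\ge(1-\rho)\operatorname{Var}F-o(N).\tag{8}$$
*No power constraint is imposed, and the receivers may be noiseless.*

**Proof.** Appendix B. ∎

No estimator has risk below one (see Appendix B.3), so the two theorems give a dichotomy.

**Corollary 1.** *Assume **a1**–**a4**, with jointly Gaussian fading. Let $T\to\infty$ and $T=o(\sqrt N/\log^2N)$. The supremum of the efficiency, over either local or pooled protocols, is $1$ if $\tau\ne0$ and $\rho$ if $\tau=0$.*

**Remark 1.** In [1], symmetry provides a conservation law. Theorem 1 uses reciprocity in a different way, as a source of information about a node's own transmitter. For this reason an arbitrarily weak, fixed correlation is enough.

**Remark 2.** The network receives $NT$ real numbers, which can far exceed the number of transmitter parameters and local statistics. Thus Theorem 2 does not follow from counting these unknowns.

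**Remark 3.** The functions computed in [1, eq. (16)] are built from sums $\sum_jf_j(x_j)$. By (8), without reciprocity a fraction $1-\rho$ of the variance of every such sum stays hidden.

## 5 Performance

### 5.1 Comparison with linear self-synchronization

With linear coupling and no noise, the synchronized state of the system in [1, 2] has the form (5), where $\kappa$ is a left null vector of $\operatorname{diag}(A\mathbf 1)-A$. Write $A=\mathbf 1\alpha^T+\sqrt NW$. Then
$$\kappa^T\big(\operatorname{diag}(A\mathbf 1)-\sqrt NW\big)=(\kappa^T\mathbf 1)\,\alpha^T.$$
By the estimates of Appendix A.1, the matrix on the left is $N\bar\alpha(I+o_P(1))$ in operator norm. So $\kappa$ is asymptotically proportional to $\alpha$, and the efficiency is
$$\rho_1=\bar\alpha^2/E\alpha_j^2 .$$
This is (6) with $b=0$. In the setting of Theorem 2, a single quadratic operation therefore recovers everything that any nonlinear protocol can recover.

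### 5.2 Examples

Let $\alpha_j=\beta_j\cos\varphi_j$, where $\varphi_j$ is an independent carrier phase error, uniform on a short interval around zero. Put $m_l=E\beta_j^l$. As the interval shrinks,
$$\rho_1\to\frac{m_1^2}{m_2},\qquad\rho\to\frac{m_1^2m_4-2m_1m_2m_3+m_2^3}{m_2m_4-m_3^2}.$$
As $\Lambda\to\infty$, these limits behave as follows.

| Law of $\beta_j$ on $[1/\Lambda,1]$ | Linear coupling | Optimum, $\tau=0$ | Optimum, $\tau\ne0$ |
|---|---|---|---|
| Uniform | $3/4$ | $8/9$ | $1$ |
| Uniform in decibels | $\sim2/\ln\Lambda$ | $\sim3/\ln\Lambda$ | $1$ |

The loss caused by the absence of reciprocity can thus be arbitrarily large.

## 6 Conclusion

In the single-hop model considered here, reciprocity decides whether an uncalibrated network can approach the global ML estimate in a bounded number of slots. Any nonzero correlation suffices. With independent Gaussian fading and **a4**, the optimal efficiency is given by (6).

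Several questions remain open. Our converse does not cover non-Gaussian fading, or transmitters whose ratio $\alpha_j/\beta_j$ is exactly constant. We do not know the best efficiency of local protocols between $\sqrt N$ and $N$ slots, or whether the factor $\tau^{-2}$ is necessary. Multi-hop topologies are not treated.

# Appendix

## A Proof of Theorem 1

We start with a bound for the diagonal estimator.

**Lemma 1.** *Let $H$ be an $N\times N$ matrix with $\|H\|\le C$, let $h$ be its diagonal, and let $s_1,\dots,s_R$ be independent uniform sign vectors. For fixed $R$,*
$$\Big|\frac1R\sum_rs_r\odot Hs_r-h\Big|^2\le\frac{4C^2N}R+O_P(\sqrt N).$$

**Proof.** Put $H^0=H-\operatorname{diag}(h)$ and $e_r=s_r\odot H^0s_r$. The error is $R^{-1}\sum_re_r$, and $|e_r|^2\le4C^2N$. For $r\ne r'$, the product $e_r\cdot e_{r'}=s_r^T\operatorname{diag}(e_{r'})H^0s_r$ is a quadratic form with zero diagonal. Given $e_{r'}$, it has zero mean and variance at most $2\|H^0\|^2|e_{r'}|^2=O(N)$. ∎

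We first estimate $P$ and $M$, then the weights, and finally the risk. Throughout, $R$ is fixed as $N\to\infty$, and the estimates are uniform in $k$ and in $|\xi|\le1$.

### A.1 The matrices $P$ and $M$

Write $A=\mathbf 1\alpha^T+\sqrt NW$, so that $W_{ij}=\beta_jg_{ij}/\sqrt N$ for $i\ne j$ and $W_{ii}=-\alpha_i/\sqrt N$. The pilot gives $d=A\mathbf 1+v$.

An $N\times N$ matrix with independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt N)$ with probability tending to one [19, Theorem 4.4.5]. Apply this to the two triangular parts of $(g_{ij})$, and apply a union bound to the row sums. With probability tending to one,
$$\|W\|\le C,\qquad|v|\le C\sqrt N,\qquad\max_i|d_i-N\bar\alpha|\le C\sqrt{N\log N}.$$
We work on this event. Each row of $A$ has norm at most $C\sqrt N$, so each row of $P$ has norm at most $C/\sqrt N$, and $\|P\|_F\le C$. Also, $|\mathbf 1-P\mathbf 1|=|\operatorname{diag}(d)^{-1}v|\le C/\sqrt N$. The identities
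$$PA=P\mathbf 1\alpha^T+\sqrt NPW,\qquad M=W-PW+N^{-1/2}(\mathbf 1-P\mathbf 1)\alpha^T$$
now give
$$|\kappa^c-\alpha|\le C,\qquad\|M-W\|_F\le C.\tag{9}$$

Hence $M^T\operatorname{diag}(\kappa^c)M$ and $M^2$ have bounded operator norms. They lie within bounded Frobenius distance of $W^T\operatorname{diag}(\alpha)W$ and $W^2$, respectively. Up to $O(1/N)$, the $j$-th diagonal entries of the last two matrices are
$$\frac{\beta_j^2}N\sum_{i\ne j}\alpha_ig_{ij}^2\qquad\text{and}\qquad\frac{\beta_j}N\sum_{i\ne j}\beta_ig_{ji}g_{ij}.$$
Each sum has independent terms. These entries therefore differ from $\bar\alpha\beta_j^2$ and $\tau\bar\beta\beta_j$ by $O(N^{-1/2})$ in $L^2$.

### A.2 The weights

Let $v',v''$ be the noises in the two slots of an operation. A coherent sum has the additive error $(Pv')_k+Nv''_k/d_k=O_P(1)$. An application of $M$ has the additive error
$$N^{-1/2}(I-P)v'-\operatorname{diag}(d)^{-1}v''.$$
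Given the gains and the past, this is centered Gaussian with covariance at most $CI/N$. Its norm is $O_P(1)$, and so is its inner product with any previously determined vector of norm $O_P(\sqrt N)$.

Thus the energy sum returns $\kappa^e\cdot q+O_P(1)$, where $\kappa^e$ is given by (3) with the stored noisy $p_r$. The noise changes the vectors in (3) and (4) by $O_P(1)$ in norm. By Lemma 1 and A.1,
$$\frac1N\sum_j(\kappa^e_j-\beta_j^2)^2\le\frac CR+o_P(1),\qquad\frac1N\sum_j(\hat\beta_j-\beta_j)^2\le\frac C{\tau^2R}+o_P(1).\tag{10}$$

We next check the power. The inputs satisfy $|q|=O_P(\sqrt N)$. The vectors $u$ to which $M$ is applied satisfy $|u|+|\alpha\cdot u|=O_P(\sqrt N)$, thanks to the random signs. So the relayed vectors $y/\sqrt N$ have norm $O_P(\sqrt N)$. The same holds for the relay in a coherent sum, because $\|A\|\le CN$. Finally, Khintchine's inequality gives
$$E_s|Ms\odot M(s\odot q)|^2\le3\|M\|^4|q|^2,$$
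and hence $|p_r\odot\tilde p_r|=O_P(\sqrt N)$.

### A.3 The risk

Put $J=N^{-1}\sum_j\kappa_jQ_j$ and $J_2=N^{-1}\sum_j\kappa_j^2Q_j$. Whenever $J^{-1}$ and $J_2$ are bounded,
$$\sqrt N(\hat\xi_k-\xi)=J^{-1}N^{-1/2}\sum_j\kappa_j(z_j-Q_j\xi)+o_P(1).$$
The weights are independent of the observations. Given the weights, the main term is centered Gaussian with covariance $\Omega=J^{-1}J_2J^{-1}$. Since the loss in (2) is truncated, it suffices to bound $\Omega$ with probability tending to one.

*Part 1.* Let $(a,b)$ attain the minimum in (6), and put $\kappa_j^*=a\alpha_j+b\beta_j^2$. By orthogonality, $E\kappa_j^*=E\kappa_j^{*2}=\rho$, and $\rho>0$ because $\bar\alpha>0$. From (9), (10) and the law of large numbers, both $J$ and $J_2$ equal $\rho I+O(R^{-1/2})+o_P(1)$. Take $R$ of order $\varepsilon^{-2}$.

*Part 2.* Since $\hat\beta_j\in[\Lambda^{-1},\Lambda]$, (10) gives $N^{-1}\sum_j(\kappa_j-1)^2\le C/(\tau^2R)+o_P(1)$. For large $\tau^2R$, the matrix $J$ is therefore close to $I$. Moreover,
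$$\Omega-I=J^{-1}\Big[\frac1N\sum_j(\kappa_j-1)^2Q_j-(J-I)^2\Big]J^{-1}\preceq\Big(\frac C{\tau^2R}+o_P(1)\Big)I .$$
Take $R$ of order $\tau^{-2}\varepsilon^{-1}$. The main term above has cross-covariance $I$ with $\sqrt N(\hat\xi_{ML}-\xi)$, so their difference has covariance $\Omega-I$. This proves the second claim.

*Part 3.* We replace the echo with a covariance estimate, as in [10]. Choose $n\le N$ with $n/\sqrt N\to\infty$ and $3n\le T$. Write $j-1=l+l'n$ with $0\le l<n$, and give node $j$ the label $(l,\,l+l'\bmod n)$. The labels are distinct, and each value of either coordinate is used by at most $\lceil N/n\rceil$ nodes.

For each coordinate and each value, use one slot in which the corresponding nodes send 1. The two groups containing $j$ have no other node in common. At the $N-o(N)$ receivers outside both groups, the two slots produce independent pairs of samples, given $(\alpha,\beta)$. These pairs have a common mean, variances $O(N/n)$ and covariance $\beta_j^2$.

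The sample covariance therefore estimates $\beta_j^2$ with mean square error $O(N/n^2)=o(1)$. A pooled protocol makes it available to node $j$. Clip it and conclude as in Part 2. ∎

## B Proof of Theorem 2

We need two intermediate results. An array depending on $Y\in\mathbb R^n$ is called *causal* if its $t$-th row is a Borel function of $Y_1,\dots,Y_{t-1}$. The superscript $+$ denotes the Moore–Penrose inverse.

**Lemma 2.** *Let the vectors $c,w$ and the matrix $\Gamma$ be causal. Let $\zeta$ be standard Gaussian, and let $P_c$ be the law of the solution of $Y=c+\Gamma\zeta$. Put $\delta=\Gamma^+w$ and $\hat\zeta=\Gamma^+(Y-c)$. On the set $\{w\in\operatorname{range}\Gamma\}$,*
$$dP_{c+w}=\exp\big(\delta\cdot\hat\zeta-|\delta|^2/2\big)\,dP_c .$$
*Consequently, for all $s\in\mathbb R$ and $r\ge0$,*
$$E_c\big[1\{w\in\operatorname{range}\Gamma,\ |\delta|\le r\}\,e^{s\delta\cdot\hat\zeta}\big]\le e^{s^2r^2/2}.\tag{11}$$

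**Proof.** Gram–Schmidt gives a causal unit lower triangular matrix $K$ such that $K\Gamma$ has rows $l_te_t$. Here $l_t\ge0$, and the $e_t$ with $l_t>0$ are orthonormal. Given the past, $[K(Y-c)]_t$ has law $\mathcal N(0,l_t^2)$ under $P_c$ and law $\mathcal N([Kw]_t,l_t^2)$ under $P_{c+w}$.

The range condition says that $[Kw]_t=0$ whenever $l_t=0$. For each $t$, this requirement is decided by the past. Where it holds, the two conditional laws coincide if $l_t=0$. If $l_t>0$, their density ratio is
$$\exp\big[(e_t\cdot\delta)(e_t\cdot\hat\zeta)-(e_t\cdot\delta)^2/2\big].$$
Multiplying over $t$ proves the formula. Applying it to $sw$ gives (11). ∎

Fix $\sigma\in(0,1]$. We call a matrix $U$ *light* with respect to $\Gamma_0$ if its columns lie in the range of $\Gamma_0$ and $V=\Gamma_0^+U$ satisfies $\|V\|_F\le\sigma$. Equivalently, $U=\Gamma_0V$ for some $V$ with $\|V\|_F\le\sigma$.

**Lemma 3.** *Let $\Pi=\Gamma^+\Gamma$, partitioned according to the column blocks of $\Gamma$.*

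1. *If $\Gamma=[\Gamma_0,\sigma U_j]$ and $U_j$ is not light with respect to $\Gamma_0$, then $\operatorname{tr}\Pi_{jj}\ge\sigma^4/2$.*
2. *If $\Gamma=[\Gamma_0,\sigma U_j,\sigma U_k]$ and both $U_j$ and $U_k$ are light with respect to $\Gamma_0$, then $\|V_j^TV_k\|_F\le4\sigma^{-2}\|\Pi_{jk}\|_F$.*

**Proof.** If a column of $U_j$ is outside the range of $\Gamma_0$, the row space of $[\Gamma_0,\sigma U_j]$ contains a nonzero vector supported on block $j$. Then $\operatorname{tr}\Pi_{jj}\ge1$.

Otherwise, let $V$ be $V_j$ in the first case and $[V_j,V_k]$ in the second, and put $H=\sigma^2V^TV$. The row space of $\Gamma$ is the graph of $\sigma V^T$ over the row space of $\Gamma_0$. So the block of $\Pi$ on the added columns is $H(I+H)^{-1}=I-(I+H)^{-1}$.

Its trace is at least $\operatorname{tr}H/(1+\operatorname{tr}H)$, which proves the first claim. For the second, block inversion gives $H_{jk}=(I+H_{jj})\Pi_{jk}S$, where the Schur complement $S$ satisfies $0\preceq S\preceq I+H_{kk}$. Both outer factors have norm at most 2. ∎

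The proof has three steps. In B.1 we bound what can be learned from a small number of exact sums. In B.2 we reproduce all $NT$ samples of the network from about $T\sqrt N$ such sums. In B.3 we deduce (8) and (7).

### B.1 A bound for query protocols

Put $\gamma_j=(\alpha_j,\beta_j^2)^T$. Its law $\nu$ has compact support and, by **a4**, dominates a multiple of Lebesgue measure on a disc. In particular, $1-\lambda\cdot\gamma_j$ cannot vanish almost surely for any $\lambda$, so $\rho<1$.

A *query protocol* of length $n$ produces a vector $Y\in\mathbb R^n$ through
$$Y=\sum_jU_j(x_j,Y)\,\gamma_j,\tag{12}$$
where the $n\times2$ matrices $U_j$ are causal in $Y$. Public randomness is allowed.

**Proposition 1.** *Let the $x_j$ be independent, $|f_j|\le B$ and $n=o(N/\log^2N)$. For every function $h$ of $Y$ and the public randomness,*
$$E(F-h)^2\ge(1-\rho)\operatorname{Var}F-o(N),$$
*uniformly in the protocol, the $f_j$ and the laws of the $x_j$.*

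**Proof.** We may condition on the public randomness and assume that $|h|\le NB$. We will construct a variable $\Psi$ and use
$$E(F-h)^2\ge2E[\Psi(F-h)]-E\Psi^2 .\tag{13}$$
As in the Bobrovsky–Zakai bound [16], $\Psi$ is built from likelihood ratios. We also use a random subset of the nodes to control the influence of the others, an idea from matrix sampling [17].

*Step 1: a reserve of Gaussian gains.* Let $\sigma^2=c_0/\log N$, with $c_0$ a small constant. Let $\nu_1$ be the law of $m+\sigma\zeta$, where $m$ is uniform on the concentric disc of half the radius and $\zeta$ is standard Gaussian.

The density of $\nu_1$ is bounded uniformly in $N$, and its mass outside the disc is at most $N^{-5}$. Let $\nu_1'$ be $\nu_1$ conditioned on the disc. For every small fixed $\eta>0$ we can write
$$\nu=\eta\nu_1'+(1-\eta)\nu_0,\qquad\nu_0\ge(1-C\eta)\nu,$$
with $\nu_0$ a probability measure on the support of $\nu$. Replacing $\nu'_1$ by $\nu_1$ changes the left side of (13) by $o(1)$, and we do so.

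Each node now belongs independently, with probability $\eta$, to a *reserve* $\mathcal S$. Reserve nodes have $\gamma_j=m_j+\sigma\zeta_j$, and the other nodes have $\gamma_j\sim\nu_0$. Equation (12) becomes $Y=c+\Gamma\zeta$, with
$$\Gamma=[\sigma U_j]_{j\in\mathcal S},\qquad c=\sum_{j\in\mathcal S}U_jm_j+\sum_{j\notin\mathcal S}U_j\gamma_j .$$

Let $b(\gamma)=1-\lambda\cdot\gamma$ minimize $\int b^2d\nu_0$ over $\lambda$. Then $|b|\le C$ on the support of $\nu$, and
$$\int b\,\gamma\,d\nu_0=0,\qquad\int b\,d\nu_0=\int b^2d\nu_0=:\Delta\ge(1-C\eta)(1-\rho).\tag{14}$$

*Step 2: silencing nodes.* For a set $J$ of one or two nodes, let $P^J$ denote the experiment in which these nodes are outside the reserve and their terms are deleted from (12). Under $P^J$, their pairs $(x_j,\gamma_j)$ are independent of each other and of everything else.

For $j\notin\mathcal S$, let $\mathcal X_j$ be the set of values $x$ for which $U_j(x,Y)$ is light with respect to $\Gamma$. This set depends only on $Y$, $\mathcal S$ and the observations of the reserve. We say that $j$ is light if $x_j\in\mathcal X_j$. In that case put
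$$V_j=\Gamma^+U_j,\qquad\delta_j=V_j\gamma_j,\qquad\ell_j=\exp\big(-\delta_j\cdot\Gamma^+(Y-c)-|\delta_j|^2/2\big),$$
so that $|\delta_j|\le C\sigma$.

Condition on all the input variables except $\zeta$, and apply Lemma 2. On the events where the nodes involved are outside $\mathcal S$ and light, we get
$$\ell_j\,dP=(1-\eta)\,dP^{j},\qquad\ell_j\ell_k\,dP=(1-\eta)^2e^{\delta_j\cdot\delta_k}\,dP^{jk}.\tag{15}$$
These are identities between joint laws of $Y$ and the conditioning variables.

Let $\bar f_j$ be the average of $f_j$ over $\mathcal X_j$ under the law of $x_j$, or zero if this set is null. Define
$$\phi_j=b(\gamma_j)\,1\{x_j\in\mathcal X_j\}\,\big(f_j(x_j)-\bar f_j\big),\qquad\psi_j=1\{j\notin\mathcal S\}\,\phi_j\ell_j,\qquad\Psi=\sum_j\psi_j .$$
If $j\in J$, then under $P^J$, averaging over $(x_j,\gamma_j)$ alone gives
$$E_{x_j,\gamma_j}\phi_j=0,\qquad E_{x_j,\gamma_j}[\phi_j\delta_j]=0 .\tag{16}$$
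The first identity comes from the centering, and the second from (14).

*Step 3: the terms of (13).* By (14)–(16),
$$E[\psi_j(F-h)]=(1-\eta)E^j[\phi_jf_j]=(1-\eta)E^j\phi_j^2,\tag{17}$$
and
$$E^j\phi_j^2\ge\Delta\big(\operatorname{Var}f_j-4B^2P^j(j\text{ is not light})\big).\tag{18}$$

Applying (11) under $P^j$ gives $E^j[1\{j\text{ light}\}\,\ell_j^p]\le e^{Cp^2\sigma^2}$ for $p\ge1$. Using $(\ell-1)_+\le\ell^p/p$ with $p=1/\sigma$, we obtain
$$E\psi_j^2=(1-\eta)E^j[\phi_j^2\ell_j]\le(1-\eta)E^j\phi_j^2+C\sigma.\tag{19}$$

For $j\ne k$, (16) cancels the first two terms in the expansion of $e^{\delta_j\cdot\delta_k}$. Hence
$$|E\psi_j\psi_k|\le\big|E^{jk}\big[\phi_j\phi_k(e^{\delta_j\cdot\delta_k}-1-\delta_j\cdot\delta_k)\big]\big|\le C\,E^{jk}\big[1\{j,k\text{ light}\}\|V_j^TV_k\|_F^2\big].\tag{20}$$

*Step 4: moving silent nodes into the reserve.* Let $|J|\le2$ and $0\le t\le n$. Let $Z\in[0,1]$ be a function of the observations, of $\mathcal S\setminus J$ and of $Y_1,\dots,Y_t$. Suppose that $Z$ vanishes unless, in the first $t$ rows, each $U_j$ with $j\in J$ is light with respect to the matrix of the reserve $\mathcal S\setminus J$. We claim that
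$$E^JZ\le C\,E[Z\mid J\subset\mathcal S]+N^{-5}.\tag{21}$$

Apply Lemma 2 to the first $t$ rows, taking the silent experiment as $P_c$, and fix the centers $m_j$, $j\in J$. Where the nodes of $J$ are light, the experiment with $J\subset\mathcal S$ has relative density
$$E_{\zeta_J}\exp(\delta\cdot\hat\zeta-|\delta|^2/2),\qquad\delta=\sum_{j\in J}V_j(m_j+\sigma\zeta_j).$$
By Jensen's inequality, this is at least $\exp(\bar\delta\cdot\hat\zeta-C\sigma^2)$, where $\bar\delta=\sum_{j\in J}V_jm_j$ has norm at most $C\sigma$.

By (11) and Markov's inequality, the $P^J$-probability that the nodes of $J$ are light and $\bar\delta\cdot\hat\zeta<-1$ is at most $e^{-1/(C\sigma^2)}$. This is at most $N^{-5}$ if $c_0$ is small. On the rest of the light event, the density is bounded below. This proves (21).

*Step 5: summing the errors.* Let $\Pi=\Gamma^+\Gamma$ be the projection for the full reserve. Then $\operatorname{tr}\Pi=\|\Pi\|_F^2\le n$. By (20), (21) with $t=n$, and Lemma 3,
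$$\sum_{j\ne k}|E\psi_j\psi_k|\le\frac C{\eta^2\sigma^4}\,E\sum_{j\ne k\in\mathcal S}\|\Pi_{jk}\|_F^2+o(1)\le\frac{Cn}{\eta^2\sigma^4}+o(1).$$

If $j$ is not light, there is a first $t$ at which the first $t$ rows fail to be light. By causality, this event involves $Y$ only through $Y_1,\dots,Y_{t-1}$, and on it the first $t-1$ rows are light. Apply (21) at time $t-1$, sum over these disjoint events, and use Lemma 3:
$$\sum_jP^j(j\text{ is not light})\le\frac C{\eta\sigma^4}\,E\sum_{j\in\mathcal S}\operatorname{tr}\Pi_{jj}+o(1)\le\frac{Cn}{\eta\sigma^4}+o(1).$$

Substituting these two bounds and (17)–(19) into (13) gives
$$E(F-h)^2\ge(1-C\eta)(1-\rho)\operatorname{Var}F-\frac{CN}{\sqrt{\log N}}-\frac{Cn\log^2N}{\eta^2}-o(1).$$
Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. ∎

### B.2 Simulating the network

**Proposition 2.** *Assume **a1**, independent standard Gaussian $g_{ij}$, and $T\le\sqrt N$. For every pooled protocol there is a query protocol of random length, with expected length at most $CT\sqrt N$, that publicly generates all the received samples. Their joint law with $(x,\alpha,\beta)$ is exactly the one they have in the network.*

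**Proof.** The receiver noise and all random choices of the protocol can be drawn publicly. So it suffices to generate the noiseless samples, one slot at a time. Given the earlier samples, node $j$ knows $u_{t,j}$.

*The law to be generated.* Use $t+1$ queries to obtain $\sum_j\alpha_ju_{t,j}$ and $\sum_j\beta_j^2u_{s,j}u_{t,j}$ for $s\le t$. These determine the Gram–Schmidt coefficients of $u_1,\dots,u_t$ for the inner product with weights $\beta_j^2$.

If $u_t$ is a linear combination of the earlier vectors, the new samples are the same combination of the earlier samples. We omit such slots from the indexing. Otherwise, let $e_t$ be the new orthonormal vector. Node $j$ can compute $e_{t,j}$, and it remains to generate
$$o_{t,i}=(Ae_t)_i-\alpha\cdot e_t=-\alpha_ie_{t,i}+\sum_{j\ne i}g_{ij}\beta_je_{t,j}.$$

Given $(x,\alpha,\beta)$ and the past, the rows of $(g_{ij})$ are independent, and each is a standard Gaussian vector conditioned on its own previous linear measurements. This is the usual Gaussian conditioning argument [15]. It follows by induction, since each measurement vector is determined by the past.

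Fix $i$ and drop it from the notation. The measurement vectors of row $i$ have Gram matrix $I-\beta^2ee^T$, where $e=(e_1,\dots,e_t)^T$. Put
$$r_t=\sum_{s\le t}e_so_s,\qquad D_t=1-\beta^2\sum_{s\le t}e_s^2,\qquad X_t=\frac{\alpha+\beta^2r_t}{D_t}.$$
When $D_{t-1}>0$, the Sherman–Morrison formula shows that the conditional law of $o_t$ is
$$\mathcal N\big(-e_tX_{t-1},\ D_t/D_{t-1}\big).\tag{22}$$
Node $i$ knows everything in (22) except its own pair $(\alpha,\beta)$.

*Rejection sampling.* Call the node *weak* at time $t$ if $\Lambda^2\sum_{s\le t}e_s^2\le1/4$. For a weak node, let $\underline p$ be the pointwise infimum of the density (22) over $(\alpha,\beta)\in[-\Lambda,\Lambda]\times[0,\Lambda]$. The node can compute $\underline p$. Taking $(\alpha,\beta)=(0,0)$ shows that $\underline p\le\varphi$, the standard Gaussian density.

For each node, draw publicly an independent proposal $o\sim\varphi$. A weak node accepts it with probability $\underline p(o)/\varphi(o)$. A node that rejects, or is not weak, is a *caller*.

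To identify the callers, let them contribute $j^l\beta_j^2$ to successive queries $l=0,1,2,\dots$. The answers are the moments of a positive measure whose atoms are the indices of the callers. If there are $m$ callers, the first singular Hankel matrix of these moments has order $m+1$. Its kernel gives the polynomial whose roots are their indices. This takes $2m+1$ queries.

Two more queries per caller reveal its $\alpha$ and $\beta^2$, so that it knows its true law (22). A weak caller, whose true density is $p$, draws from the density proportional to $p-\underline p$. Any other caller draws directly from its conditional Gaussian law, which it can compute even when that law is degenerate. Each caller announces its sample with one further query. All samples then have the correct conditional law, independently across nodes. The slot has used at most $t+2+5m$ queries.

*The number of callers.* Orthonormality gives $\sum_ie_{t,i}^2\le\Lambda^2$ for each $t$. Hence at most $4\Lambda^4T$ nodes fail to be weak.

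For a weak node, all the laws in the infimum have mean in $[-s,s]$ and variance in $[1-s,1]$, where $s=C|e_t|(1+|r_{t-1}|)$. If $s\le1/2$, their densities differ from $\varphi(o)$ by at most $Cse^{-o^2/8}$. The rejection probability $1-\int\underline p$ is therefore at most $Cs$, a bound that is trivial for larger $s$.

For the true parameters,
$$X_t-X_{t-1}=\beta^2e_t(o_t+e_tX_{t-1})/D_t .$$
Whether a node is weak at time $t$ is decided before $o_t$ is drawn. By (22), the process $X_t$, stopped at the last time the node is weak, is thus a martingale. Its conditional variances add up to at most $C\sum_se_s^2\le C$. It follows that $E[1\{\text{weak at }t\}\,r_{t-1}^2]\le C$.

By the Cauchy–Schwarz inequality, the expected number of weak callers in slot $t$ is at most
$$C\Big(E\sum_ie_{t,i}^2\Big)^{1/2}\Big(E\sum_{i\text{ weak}}(1+|r_{t-1,i}|)^2\Big)^{1/2}\le C\sqrt N .$$
The expected total number of queries is $O(T^2+T\sqrt N)=O(T\sqrt N)$. ∎

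### B.3 From sums to estimates

*Proof of (8).* The output of node $k$ may also use $x_k$. Conditioning on $x_k$ changes $\operatorname{Var}F$ by $O(1)$, so we may assume that $\hat F$ depends only on the samples and the public randomness.

Suppose first that the $f_j$ are uniformly bounded. Choose $n$ with $T\sqrt N=o(n)$ and $n=o(N/\log^2N)$. Run the simulation of Proposition 2 for at most $n$ queries. Output $\hat F$ if it finishes, and $EF$ otherwise.

By Markov's inequality, the simulation fails to finish with probability $o(1)$. Since $E(F-EF)^4=O(N^2)$, the mean square error of this query protocol is at most $E(\hat F-F)^2+o(N)$. Proposition 1 now gives (8).

In general, clip each $f_j$ to $[-B,B]$. The fourth moment bound shows that the remainder of $F$ has variance at most $CN/B^2$. Subtract the mean of the remainder from $\hat F$, use the triangle inequality in $L^2$, and let $B\to\infty$ after $N\to\infty$. The error term is uniform in the laws of the observations.

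*Proof of (7).* Let $\mathcal Y$ consist of all the samples, the random choices of the protocol, and $x_k$. The score of the observations is $S=\sum_j(z_j-Q_j\xi)$, and each coordinate $S_l$ has zero mean and variance $N$. Applying (8) to $S_l$ gives, uniformly in $\xi$,
$$E_\xi\big(E_\xi[S_l\mid\mathcal Y]\big)^2\le\rho N+o(N).\tag{23}$$

We finish with the van Trees argument [18]. Fix $r>0$ and give $\xi$ the prior density
$$\varpi(\xi)\propto\prod_l\cos^2\big(\pi\sqrt N\xi_l/(2r)\big)\quad\text{on }[-r/\sqrt N,\,r/\sqrt N]^L .$$
Its Fisher information in each coordinate is $\pi^2N/r^2$. Let $\tilde\xi$ be the projection of $\hat\xi_k$ onto this cube. Integration by parts in $\xi_l$ gives
$$E\big[(\tilde\xi_l-\xi_l)(\partial_l\log\varpi+S_l)\big]=1 .$$
Since $\tilde\xi$ is a function of $\mathcal Y$, we may replace $S_l$ by $E_\xi[S_l\mid\mathcal Y]$, which has zero mean given $\xi$. The Cauchy–Schwarz inequality and (23) yield
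$$N\,E(\tilde\xi_l-\xi_l)^2\ge\frac1{\rho+\pi^2/r^2+o(1)} .$$
On the cube,
$$\frac NL|\tilde\xi-\xi|^2\le\min\Big\{4r^2,\ \frac NL|\hat\xi_k-\xi|^2\Big\}.$$
Letting $N\to\infty$ and then $r\to\infty$ proves (7).

For an arbitrary channel, (23) holds with $\rho$ replaced by 1. The same argument then gives the bound $\mathcal R\ge1$ used in Corollary 1. ∎
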